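\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Bounds for the Gromov-Wasserstein Distance\\ between Gaussian Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent No closed form is known for the Gromov-Wasserstein distance $GW_2$, with squared Euclidean ground costs, between two general Gaussian measures. Salmona, Delon and Desolneux enclosed it between an explicit lower bound $LGW_2$ and the cost $GGW_2$ of the best Gaussian plan, and that plan is now known to be suboptimal in general. We improve both bounds for every pair of Gaussian measures in dimensions at most $m$: the excess $GW_2^2-LGW_2^2$ is at least $\frac{1}{144m}$ times and at most $\kappa$ times the gap $GGW_2^2-LGW_2^2$, where $\kappa=\sqrt{e}\int_1^\infty e^{-t^2/2}dt=0.6556\ldots$ The constant $\kappa$ is the best possible in every dimension $m\geq 2$, and the order $1/m$ is also the best possible. As a consequence, the supremum of $GW_2/LGW_2$ over all pairs of Gaussian measures is exactly $\sqrt{1+\kappa}$. We also compute, to leading order, the distance between a Gaussian measure and its projection on its first principal components when the discarded variances are small.
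\end{abstract}

\section{Introduction}

Optimal transport compares two probability measures by minimizing an average cost over the set $\Pi(\mu,\nu)$ of their couplings, also called plans. Gaussian measures are one of the few multivariate families for which the answer is explicit: for the squared Euclidean cost, the optimal plan is Gaussian and the distance is a simple function of the means and covariances \cite{DL}.

When the measures live on different spaces, the Gromov-Wasserstein distance of M\'emoli \cite{Memoli} looks instead for the plan that best preserves pairwise distances. For $\mu$ on $\R^m$ and $\nu$ on $\R^n$, with squared Euclidean ground costs, it is defined by
\begin{equation}\label{eq:GW}\tag{GW}
GW_2^2(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\iint\left(\|x-x'\|^2-\|y-y'\|^2\right)^2d\pi(x,y)\,d\pi(x',y').
\end{equation}
The existence of optimal maps for this problem is studied in \cite{Vayer,DLV,HSY}. If squared distances are replaced by inner products, closed forms are available between centered Gaussian measures \cite{SDD,Le}, see also \cite{Dan}. Problem \eqref{eq:GW} is harder, because its cost involves the fourth-order moments of the plan.

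Let $\mu=\N(m_0,\Sigma_0)$ and $\nu=\N(m_1,\Sigma_1)$, with $n\leq m$. Let $\alpha,\beta\in\R^m$ list the eigenvalues of $\Sigma_0$ and $\Sigma_1$ in non-increasing order, $\beta$ being completed with zeros. Salmona, Delon and Desolneux \cite[Theorems 3.1 and 4.1, Proposition 4.2]{SDD} proved that
\begin{equation}\label{eq:old}
LGW_2^2(\mu,\nu)\leq GW_2^2(\mu,\nu)\leq GGW_2^2(\mu,\nu),
\end{equation}
where
\begin{align}
LGW_2^2(\mu,\nu)&=4(\tr\Sigma_0-\tr\Sigma_1)^2+4\|\alpha-\beta\|^2+4(\|\alpha\|-\|\beta\|)^2,\label{eq:LGW}\tag{LGW}\\
GGW_2^2(\mu,\nu)&=4(\tr\Sigma_0-\tr\Sigma_1)^2+8\|\alpha-\beta\|^2.\label{eq:GGW}\tag{GGW}
\end{align}
The upper bound is the smallest cost of a Gaussian plan. The gap
\begin{equation}\label{eq:gap}
G(\mu,\nu):=GGW_2^2(\mu,\nu)-LGW_2^2(\mu,\nu)=8\left(\|\alpha\|\|\beta\|-\langle\alpha,\beta\rangle\right)
\end{equation}
vanishes exactly when $\alpha$ and $\beta$ are collinear, and the authors of \cite{SDD} conjectured that $GW_2=GGW_2$ in all cases. The conjecture is false. The failure of Gaussian plans is recorded by Peyr\'e \cite[Proposition 13.34]{Peyre}. Huang, Sun and Yang \cite[Theorem 2.3]{HSY} proved, for non-degenerate Gaussian and more generally elliptical marginals, that the best affine map is optimal only if $m=n$ and the spectra are proportional. That theorem gives a strict inequality, but it does not locate $GW_2^2$ inside the interval \eqref{eq:old}. This is the question addressed here.

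\begin{theorem}\label{thm:main}
Let $\kappa=\E\left[\frac{1}{1+Z^2}\right]=0.65567\ldots$, where $Z\sim\N(0,1)$. For all Gaussian measures $\mu$ on $\R^m$ and $\nu$ on $\R^n$ with $n\leq m$, degenerate or not,
\begin{equation}\label{eq:main}
LGW_2^2(\mu,\nu)+\frac{G(\mu,\nu)}{144\,m}\ \leq\ GW_2^2(\mu,\nu)\ \leq\ LGW_2^2(\mu,\nu)+\kappa\,G(\mu,\nu).
\end{equation}
For each $m\geq2$ and $1\leq n\leq m$, the constant $\kappa$ cannot be decreased. For each $m=n\geq2$, the coefficient $\frac{1}{144m}$ cannot be replaced by a number larger than $\frac{3}{2m}$. These two statements remain true if only non-degenerate measures are considered.
\end{theorem}

In other words, the best Gaussian plan always loses at least $34\%$ of the gap, whatever the dimensions and the covariances. The lower bound of \cite{SDD} is not attained either, unless the gap is zero.

Section \ref{sec:2} rewrites \eqref{eq:GW} as a problem on couplings of two standard Gaussian vectors. Section \ref{sec:3} proves the lower bound in \eqref{eq:main} by a linear regression of one vector on the other. Section \ref{sec:4} proves the upper bound, with a non-Gaussian plan generated by an explicit flow which preserves the Gaussian measure. In Section \ref{sec:5} we compute $GW_2$ to leading order for almost degenerate measures, which settles the optimality of the constants. Section \ref{sec:6} compares the result with published numerical values. The technical lemmas are proved in the Appendix.

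\section*{Notations}
\begin{itemize}
\item $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product. When two vectors have different lengths, the shorter one is completed with zeros. $\|\cdot\|_{\mathcal F}$ is the Frobenius norm.
\item For a real random variable $U$, $|U|_p=(\E|U|^p)^{1/p}$.
\item $\Gamma_m=\{\alpha\in\R^m:\alpha_1\geq\dots\geq\alpha_m\geq0\}$.
\item For $h,x\in\R^m$, $Q_h(x)=\sum_ih_i(x_i^2-1)$. If $x\sim\N(0,I_m)$, then $Q_h(x)$ is centered and $\E[Q_h(x)Q_{h'}(x)]=2\langle h,h'\rangle$.
\item A \emph{standard pair} is a pair $(x,y)$ of random vectors, each with law $\N(0,I_m)$. Their joint law is arbitrary.
\item $\kappa_k=\E[(1+\|w\|^2)^{-1}]$ for $w\sim\N(0,I_k)$. In particular
\[
\kappa=\kappa_1=\int_0^\infty e^{-s}(1+2s)^{-1/2}ds=\sqrt e\int_1^\infty e^{-t^2/2}dt\in(0.6556,\,0.6557).
\]
\item For a vector field $v$ on $\R^m$, $\delta v=\sum_i(x_iv_i-\partial_iv_i)$ is its Gaussian divergence. For a function of one variable, $\delta f(s)=sf(s)-f'(s)$. Gaussian integration by parts reads $\E[g\,\delta v]=\E\langle\nabla g,v\rangle$ under $\N(0,I_m)$.
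\item \emph{Von Neumann's inequality} is the bound $\tr(AB)\leq\sum_i\lambda_i(A)\lambda_i(B)$ for symmetric matrices, with eigenvalues $\lambda_i$ in non-increasing order.
\end{itemize}

\section{Reduction of the problem}\label{sec:2}

For $\alpha,\beta\in\Gamma_m$ and a standard pair $(x,y)$, define
\[
L_{\alpha,\beta}(x,y)=\langle\alpha,\beta\rangle-\sum_{i,j}\alpha_i\beta_j\left(\E[x_iy_j]\right)^2,
\]
a number which depends only on the joint law of the pair. We consider the problem
\begin{equation}\label{eq:D}\tag{minD}
D(\alpha,\beta)=\inf_{(x,y)\text{ standard}}\ \tfrac12\E\left[(Q_\alpha(x)-Q_\beta(y))^2\right]+2L_{\alpha,\beta}(x,y),
\end{equation}
and call the minimized quantity the \emph{cost} of the pair. Note that $D(\alpha,\beta)=D(\beta,\alpha)$. The next proposition is a rearrangement of the moment expansion of \cite{Vayer} and \cite[Theorem 2.1]{SDD}.

\begin{prop}\label{prop:reduction}
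For Gaussian measures $\mu$ and $\nu$ with spectra $\alpha,\beta\in\Gamma_m$,
\begin{equation}\label{eq:GWD}
GW_2^2(\mu,\nu)=4(\tr\Sigma_0-\tr\Sigma_1)^2+4\|\alpha-\beta\|^2+4D(\alpha,\beta).
\end{equation}
The excess $\mathcal E(\alpha,\beta):=GW_2^2(\mu,\nu)-LGW_2^2(\mu,\nu)$ and the gap $G(\mu,\nu)$ both vanish if $\alpha=0$ or $\beta=0$. Otherwise, with $\bar\alpha=\alpha/\|\alpha\|$ and $\bar\beta=\beta/\|\beta\|$,
\begin{equation}\label{eq:normalized}
\mathcal E(\alpha,\beta)=4\|\alpha\|\|\beta\|\,D(\bar\alpha,\bar\beta),\qquad G(\mu,\nu)=4\|\alpha\|\|\beta\|\,\|\bar\alpha-\bar\beta\|^2.
\end{equation}
Moreover, for all $\alpha,\beta,\beta'\in\Gamma_m$,
\begin{equation}\label{eq:lipschitz}
|\mathcal E(\alpha,\beta)-\mathcal E(\alpha,\beta')|\leq32\,\|\alpha\|\,\|\beta-\beta'\|.
\end{equation}
\end{prop}

\begin{proof}
Problem \eqref{eq:GW} is unchanged by isometric embeddings, so we may take $\mu=\N(0,\diag(\alpha))$ and $\nu=\N(0,\diag(\beta))$, both on $\R^m$. The plans are then the laws of the pairs $(X,Y)$ with $X_i=\sqrt{\alpha_i}x_i$, $Y_i=\sqrt{\beta_i}y_i$ and $(x,y)$ standard. (For a zero eigenvalue, the missing coordinate of $x$ or $y$ is drawn independently.)

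Let $(X',Y')$ be an independent copy of $(X,Y)$, and put $U=\|X\|^2-\|Y\|^2$, $U'=\|X'\|^2-\|Y'\|^2$ and $V=\langle X,X'\rangle-\langle Y,Y'\rangle$. The vectors are centered, so $\E[UV]=\E[U'V]=0$. The integral in \eqref{eq:GW} is therefore
\[
\E[(U+U'-2V)^2]=4(\E U)^2+2\,\mathrm{Var}(U)+4\E[V^2].
\]
Here $U-\E U=Q_\alpha(x)-Q_\beta(y)$, and
\[
\E[V^2]=\|\alpha\|^2+\|\beta\|^2-2\|\E[XY^T]\|_{\mathcal F}^2=\|\alpha-\beta\|^2+2L_{\alpha,\beta}(x,y).
\]
This proves \eqref{eq:GWD}. Subtracting \eqref{eq:LGW} gives
\begin{equation}\label{eq:excess}
\begin{split}
\mathcal E(\alpha,\beta)&=4D(\alpha,\beta)-4(\|\alpha\|-\|\beta\|)^2\\
&=4\inf_{(x,y)}\Big(2\|\alpha\|\|\beta\|-\E[Q_\alpha(x)Q_\beta(y)]+2L_{\alpha,\beta}(x,y)\Big).
\end{split}
\end{equation}
The last bracket is positively homogeneous of degree one in $\alpha$ and in $\beta$, and so is \eqref{eq:gap}. This gives \eqref{eq:normalized} and the case of a zero spectrum. By Bessel's inequality, the matrix with entries $(\E[x_iy_j])^2$ has row and column sums at most $1$, hence operator norm at most $1$. The bracket is thus $8\|\alpha\|$-Lipschitz in $\beta$, which proves \eqref{eq:lipschitz}.
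\end{proof}

For unit vectors $\alpha$ and $\beta$, the bounds \eqref{eq:old} read $0\leq D(\alpha,\beta)\leq\|\alpha-\beta\|^2$, and the best Gaussian plan corresponds to $y=x$.

\section{Study of the lower bound}\label{sec:3}

\begin{theorem}\label{thm:lower}
For $m\geq2$ and $\alpha,\beta\in\Gamma_m$,
\[
D(\alpha,\beta)\geq\frac{\|\alpha-\beta\|^2}{144\,m}.
\]
\end{theorem}

The idea is that the two terms of \eqref{eq:D} cannot be small together. If $L_{\alpha,\beta}$ is small, one vector is nearly a linear function of the other. Then $Q_\alpha(x)-Q_\beta(y)$ is nearly a quadratic form in a single Gaussian vector, and its variance is controlled from below by the spectra. The following lemma, proved in Section \ref{sec:app1}, makes the first step precise. It needs no assumption on how the plan matches the principal axes.

\begin{lemma}\label{lem:regression}
Let $r\leq m$, $\alpha\in\Gamma_m$ and $\beta\in\Gamma_r$. Let $x\sim\N(0,I_m)$ and $Y\sim\N(0,\diag(\beta))$ have an arbitrary joint law. Put
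\[
M=\E[xY^T],\qquad Y^0=M^Tx,\qquad e=Y-Y^0.
\]
Let $\beta^0\in\Gamma_r$ list the eigenvalues of $M^TM$, and let $Y_j$, $Y_j^0$, $e_j$ denote coordinates in a corresponding orthonormal eigenbasis. Then $\E[(Y_j^0)^2]=\beta_j^0\leq\beta_j$, $\E[Y_j^2]=\beta^0_j+\E[e_j^2]$, $\sum_j(\beta_j-\beta_j^0)=\E\|e\|^2$, and
\begin{equation}\label{eq:regression}
\sum_{j\leq r}\alpha_j\E[e_j^2]\leq\langle\alpha,\beta\rangle-\tr\left(\diag(\alpha)MM^T\right).
\end{equation}
\end{lemma}

If $(x,y)$ is a standard pair and $Y=(\sqrt{\beta_j}y_j)_{j\leq r}$, the right-hand side of \eqref{eq:regression} is $L_{\alpha,\beta}(x,y)$. In particular $L_{\alpha,\beta}\geq0$ on $\Gamma_m\times\Gamma_m$, which is the inequality of \cite[Lemma 3.2]{SDD}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $d=\|\alpha-\beta\|$, which we may assume positive, and let $\eta=d/(8\sqrt m)$. Since $D$ is symmetric, we may assume that
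\[
r:=\#\{j:\beta_j>\eta\}\leq\#\{j:\alpha_j>\eta\},
\]
so that $\alpha_j>\eta$ for $j\leq r$. Fix a standard pair, and write $\Delta=Q_\alpha(x)-Q_\beta(y)$ and $L=L_{\alpha,\beta}(x,y)$.

\emph{Removing the small eigenvalues.} Let $\hat\beta_j=\max(\beta_j-\eta,0)$. Both $\hat\beta$ and $\beta-\hat\beta$ belong to $\Gamma_m$, and $\|\beta-\hat\beta\|\leq d/8$. As $L_{\alpha,\beta}$ is linear in $\beta$ and non-negative on $\Gamma_m$, we have $L_{\alpha,\hat\beta}\leq L$. Apply Lemma \ref{lem:regression} to $Y=(\hat\beta_j^{1/2}y_j)_{j\leq r}$. (If $r=0$, take $M=0$; the sums over $j\leq r$ are then empty.) With the notations of the lemma,
\begin{equation}\label{eq:residual}
\sum_{j\leq r}\alpha_j|e_j|_2^2\leq L,\qquad\|\hat\beta-\beta^0\|\leq\sum_{j\leq r}|e_j|_2^2\leq\frac L\eta.
\end{equation}
For $j\leq r$, put $t_j=|\alpha_j-\beta_j|/\eta$. Since $\alpha_j>\eta$,
\[
\frac{\beta_j^0}{\alpha_j}\leq\frac{\beta_j-\eta}{\alpha_j}\leq1+\frac{\eta(t_j-1)}{\alpha_j}\leq\max(1,t_j)\leq\sqrt{1+t_j^2}.
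\]
As $\sum_jt_j^2\leq64m$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:ratios}
\sum_{j\leq r}\frac{\beta_j^0}{\alpha_j}\leq\sqrt{65}\,m.
\end{equation}

\emph{A Gaussian quadratic form.} Let $T=\diag(\alpha)-MM^T$ and $W=x^TTx-\tr T$. Then $\E W=0$, $\E[W^2]=2\|T\|_{\mathcal F}^2$ and
\[
\E[W^4]=12(\tr T^2)^2+48\tr T^4\leq15\,|W|_2^4.
\]
Von Neumann's inequality gives $\|T\|_{\mathcal F}\geq\|\alpha-\beta^0\|$. Hence, by \eqref{eq:residual},
\begin{equation}\label{eq:Wlow}
|W|_2\geq\sqrt2\left(\frac{7d}{8}-\frac L\eta\right).
\end{equation}

To bound $|W|_2$ from above, write
\begin{equation}\label{eq:Wdec}
W=\Delta+Q_{\beta-\hat\beta}(y)+R-\E R,\qquad R=\|Y\|^2-\|Y^0\|^2=\sum_{j\leq r}e_j(Y_j+Y_j^0).
\end{equation}
Each of $Y_j$ and $Y_j^0$ is a centered Gaussian variable, so $|Y_j+Y_j^0|_4\leq3^{1/4}\big(2(\beta_j^0)^{1/2}+|e_j|_2\big)$. By H\"older's inequality, and then by \eqref{eq:residual} and \eqref{eq:ratios},
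\[
\E[WR]\leq45^{1/4}|W|_2\sum_{j\leq r}|e_j|_2\left(2(\beta_j^0)^{1/2}+|e_j|_2\right)\leq45^{1/4}|W|_2\left(2\left(\sqrt{65}\,mL\right)^{1/2}+\frac L\eta\right).
\]
We multiply \eqref{eq:Wdec} by $W$ and take expectations. Since $45^{1/4}<2.6$, we obtain
\[
|W|_2\leq|\Delta|_2+\frac{\sqrt2\,d}{8}+5.2\left(\sqrt{65}\,mL\right)^{1/2}+2.6\,\frac L\eta.
\]
Together with \eqref{eq:Wlow} and $3\sqrt2/4>1.06$, this yields
\begin{equation}\label{eq:contradiction}
1.06\,d\leq|\Delta|_2+5.2\left(\sqrt{65}\,mL\right)^{1/2}+4.02\,\frac L\eta.
\end{equation}

\emph{Conclusion.} Suppose that $\frac12|\Delta|_2^2+2L\leq d^2/(144m)$. Both terms are non-negative and $m\geq2$, so
\[
|\Delta|_2\leq\frac d{12},\qquad\left(\sqrt{65}\,mL\right)^{1/2}\leq\left(\frac{\sqrt{65}}{288}\right)^{1/2}d\leq0.168\,d,\qquad\frac L\eta\leq\frac{d}{36\sqrt m}\leq\frac d{50}.
\]
The right-hand side of \eqref{eq:contradiction} is then smaller than $1.04\,d$, a contradiction.
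\end{proof}

\section{Transport plans generated by a flow}\label{sec:4}

\begin{theorem}\label{thm:upper}
For all unit vectors $\alpha,\beta\in\Gamma_m$,
\[
D(\alpha,\beta)\leq\kappa\,\|\alpha-\beta\|^2.
\]
\end{theorem}

We move the spectrum along the segment from $\alpha$ to $\beta$. At the same time, the standard Gaussian vector follows a flow which preserves its law and partly compensates the change of the squared norm. Dynamic descriptions of this kind are classical in optimal transport \cite{BB,AGS}. The work lies in finding a flow that gives the optimal constant for all spectra. We use three lemmas, proved in Sections \ref{sec:app2} to \ref{sec:app4}.

The first one bounds the cost of a flow. A family $(v_t)_{t\in[0,1]}$ of smooth vector fields on $\R^m$ is called \emph{admissible} if $(t,x)\mapsto v_t(x)$ is Borel, $\delta v_t=0$ for all $t$, and $\|v_t(x)\|\leq C(1+\|x\|^3)$ for some constant $C$.

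\begin{lemma}\label{lem:flow}
Let $\alpha,\beta\in\Gamma_m$, $h=\beta-\alpha$ and $\alpha(t)=\alpha+th$. For every admissible family, with $x\sim\N(0,I_m)$,
\begin{equation}\label{eq:flow}
D(\alpha,\beta)\leq\int_0^1\E\left[\frac12\Big(Q_h(x)+2\sum_i\alpha_i(t)x_iv_{t,i}(x)\Big)^2+2\sum_i\alpha_i(t)^2v_{t,i}(x)^2\right]dt.
\end{equation}
\end{lemma}

The second lemma provides the vector fields. They are given explicitly in \eqref{eq:field}.

\begin{lemma}\label{lem:field}
Let $\gamma\in\Gamma_m$ and $\zeta\in\R^m$ be orthogonal unit vectors. There is a smooth vector field $u$, with $u(x)$ Borel in $(\gamma,\zeta,x)$, such that $\delta u=0$, $\|u(x)\|\leq C_m(1+\|x\|^3)$, and the following holds. If $x\sim\N(0,I_m)$ and $N=\sum_i\gamma_ix_iu_i(x)$, then $\E[NQ_h(x)]=2\langle h,\zeta\rangle$ for all $h\in\R^m$, and
\begin{equation}\label{eq:energy}
\Lambda:=\frac12\,\E\Big[N^2+\sum_i\gamma_i^2u_i(x)^2\Big]\leq\frac{1+\gamma_1}{2(1-\kappa)}.
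\end{equation}
\end{lemma}

The weaker estimate $\Lambda\leq1/(1-\kappa)$ would lose a factor in the integration along the segment. The dependence on $\gamma_1$ in \eqref{eq:energy} makes up for this loss, because of the following geometric fact.

\begin{lemma}\label{lem:arc}
Let $\alpha\neq\beta$ be unit vectors with non-negative coordinates, forming an angle $\theta$. Let $(\gamma(\tau))_{0\leq\tau\leq\theta}$ be the arc of great circle from $\alpha$ to $\beta$, with unit speed. Then
\[
\int_0^\theta\frac{d\tau}{1+\gamma_1(\tau)}\geq\tan\frac\theta2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $\alpha=\beta$, take $y=x$. Otherwise, we keep the notations of Lemmas \ref{lem:flow} and \ref{lem:arc}. Let $\tau(t)$ be the angle between $\alpha$ and $\alpha(t)$, so that $\alpha(t)/\|\alpha(t)\|=\gamma(\tau(t))\in\Gamma_m$. Write the component of $h$ orthogonal to $\alpha(t)$ as $\omega(t)\zeta(t)$, with $\omega(t)>0$ and $\|\zeta(t)\|=1$. The parallelogram spanned by $\alpha(t)$ and $h$ has constant area, so $\omega(t)\|\alpha(t)\|=\sin\theta$. Also $\tau'(t)=\omega(t)/\|\alpha(t)\|$. Hence
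\begin{equation}\label{eq:angle}
\omega(t)^2=\tau'(t)\sin\theta.
\end{equation}

Let $u_t$ and $\Lambda_t$ be given by Lemma \ref{lem:field} for $\gamma(\tau(t))$ and $\zeta(t)$, and set
\[
\ell(t)=\frac{1+\gamma_1(\tau(t))}{2(1-\kappa)},\qquad\lambda(t)=\frac{\omega(t)}{\ell(t)},\qquad v_t=-\frac{\lambda(t)}{2\|\alpha(t)\|}\,u_t.
\]
This family is admissible, since $\lambda$ is bounded and $\|\alpha(t)\|\geq1/\sqrt2$. The expectation in \eqref{eq:flow} equals
\[
\|h\|^2-2\lambda(t)\omega(t)+\lambda(t)^2\Lambda_t\leq\|h\|^2-\frac{\omega(t)^2}{\ell(t)}.
\]
By \eqref{eq:angle} and Lemma \ref{lem:arc},
\[
\int_0^1\frac{\omega(t)^2}{\ell(t)}\,dt=2(1-\kappa)\sin\theta\int_0^\theta\frac{d\tau}{1+\gamma_1(\tau)}\geq2(1-\kappa)(1-\cos\theta)=(1-\kappa)\|h\|^2.
\]
Lemma \ref{lem:flow} now gives $D(\alpha,\beta)\leq\kappa\|h\|^2$.
\end{proof}

By \eqref{eq:normalized}, Theorems \ref{thm:lower} and \ref{thm:upper} give the two inequalities \eqref{eq:main} for $m\geq2$. For $m=1$, the gap and the excess are both zero.

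\paragraph{Link with the suboptimality of Gaussian plans}
For non-zero spectra, the upper bound in \eqref{eq:main} can be written
\[
GGW_2^2(\mu,\nu)-GW_2^2(\mu,\nu)\geq4(1-\kappa)\,\|\Sigma_0\|_{\mathcal F}\|\Sigma_1\|_{\mathcal F}\,\|\bar\alpha-\bar\beta\|^2.
\]
This is a quantitative form of the Gaussian case of \cite[Theorem 2.3]{HSY}. By \eqref{eq:old}, the reverse inequality holds with $4$ in place of $4(1-\kappa)$. The loss caused by the restriction to Gaussian plans is therefore known, for all covariances, within a factor $1/(1-\kappa)<3$.

\section{Tightness of the bounds}\label{sec:5}

\subsection{Case of almost degenerate measures}

We compare a Gaussian measure with its projection on its first $k$ principal components, when the other variances are small. The leading term depends on the retained components only through their number.

\begin{theorem}\label{thm:thin}
Let $1\leq k<m$, let $a\in\Gamma_k$ with $a_k>0$, and let $b\in\Gamma_{m-k}$ with $b\neq0$. Let $\mu_\varepsilon=\N(0,\diag(a,\varepsilon b))$ and $\nu=\N(0,\diag(a))$. As $\varepsilon\downarrow0$,
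\[
GW_2^2(\mu_\varepsilon,\nu)=4\varepsilon^2\left[\Big(\sum_jb_j\Big)^2+(1+\kappa_k)\|b\|^2\right]+o(\varepsilon^2),
\]
and
\[
\frac{GW_2^2(\mu_\varepsilon,\nu)-LGW_2^2(\mu_\varepsilon,\nu)}{G(\mu_\varepsilon,\nu)}\longrightarrow\kappa_k.
\]
\end{theorem}

\begin{proof}
For small $\varepsilon$, the vectors $\alpha=(a,\varepsilon b)$ and $\beta=(a,0)$ belong to $\Gamma_m$. We have $(\|\alpha\|-\|\beta\|)^2=O(\varepsilon^4)$ and $G(\mu_\varepsilon,\nu)=4\varepsilon^2\|b\|^2+O(\varepsilon^4)$. By \eqref{eq:GWD} and \eqref{eq:excess}, it is enough to prove that
\begin{equation}\label{eq:thin}
D(\alpha,\beta)=\kappa_k\varepsilon^2\|b\|^2+o(\varepsilon^2).
\end{equation}
We write $x=(w,z)\in\R^k\times\R^{m-k}$.

\emph{Upper bound.} Let $g$ be the vector field on $\R^k$ with $g_i(w)=w_i/(2a_i(1+\|w\|^2))$. Define, independently of $t$,
\[
v_i(x)=\varepsilon\,g_i(w)\,Q_b(z)\quad(i\leq k),\qquad v_{k+j}(x)=-\varepsilon\,b_jz_j\,\delta g(w)\quad(j\leq m-k).
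\]
Then $\delta v=\varepsilon Q_b\,\delta g-\varepsilon Q_b\,\delta g=0$, and $v$ is admissible. In \eqref{eq:flow} we have $Q_h(x)=-\varepsilon Q_b(z)$, $\alpha_i(t)=a_i$ for $i\leq k$, and $\alpha_{k+j}(t)=O(\varepsilon)$. Therefore
\[
D(\alpha,\beta)\leq\frac{\varepsilon^2}{2}\,\E\left[\frac{Q_b(z)^2}{(1+\|w\|^2)^2}+\frac{\|w\|^2Q_b(z)^2}{(1+\|w\|^2)^2}\right]+O(\varepsilon^3)=\kappa_k\varepsilon^2\|b\|^2+O(\varepsilon^3).
\]

\emph{Lower bound.} Take a standard pair whose cost $D_\varepsilon$ is at most $D(\alpha,\beta)+\varepsilon^3$, so that $D_\varepsilon=O(\varepsilon^2)$. Apply Lemma \ref{lem:regression} in dimension $k$ to $w$ and $Y=(\sqrt{a_j}y_j)_{j\leq k}$, with both spectra equal to $a$. It gives $Y=Y^0+e$, where $Y^0$ is linear in $w$, and
\[
\sum_ja_j\E[e_j^2]\leq L':=\|a\|^2-\sum_{i\leq k}a_i\|\E[w_iY]\|^2.
\]
Since $z$ and $w$ are independent, $\E[z_jY]=\E[z_je]$. By Bessel's inequality, $\sum_j\|\E[z_jY]\|^2\leq\E\|e\|^2\leq L'/a_k$. Hence
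\[
L_{\alpha,\beta}(x,y)=L'-\varepsilon\sum_jb_j\|\E[z_jY]\|^2\geq\left(1-\frac{\varepsilon b_1}{a_k}\right)L'.
\]
With $\Delta=Q_\alpha(x)-Q_\beta(y)$, it follows that
\begin{equation}\label{eq:thinenergy}
\E\Big[\Delta^2+4\sum_ja_je_j^2\Big]\leq2(1+O(\varepsilon))D_\varepsilon,\qquad\E\|e\|^2=O(\varepsilon^2).
\end{equation}

Expanding $\|Y\|^2$ gives
\[
\varepsilon Q_b(z)=\Delta+2\langle Y^0,e\rangle+\|e\|^2+\Big(\|Y^0\|^2-\sum_ia_iw_i^2\Big).
\]
We multiply this identity by $F=Q_b(z)/(1+\|w\|^2)$ and take expectations. The left-hand side gives $2\varepsilon\kappa_k\|b\|^2$. The last bracket is a function of $w$, so it contributes zero. The fourth moments of $Y$ and $Y^0$, and hence of $e$, are bounded uniformly in $\varepsilon$. By H\"older's inequality,
\[
\E\left[|F|\,\|e\|^2\right]\leq|F|_8\left(\E\|e\|^2\right)^{3/4}\left(\E\|e\|^4\right)^{1/8}=O(\varepsilon^{3/2}).
\]
Finally, the singular value decomposition of $M$ shows that $Y_j^0=(\beta_j^0)^{1/2}w_j'$, where $w'$ is an orthogonal image of $w$. Since $\beta_j^0\leq a_j$, the Cauchy-Schwarz inequality gives the pointwise bound
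\[
|\Delta+2\langle Y^0,e\rangle|\leq(1+\|w\|^2)^{1/2}\Big(\Delta^2+4\sum_ja_je_j^2\Big)^{1/2}.
\]
We have $\E[F^2(1+\|w\|^2)]=2\kappa_k\|b\|^2$. Using \eqref{eq:thinenergy}, we get
\[
2\varepsilon\kappa_k\|b\|^2\leq\left(2\kappa_k\|b\|^2\right)^{1/2}\big(2(1+O(\varepsilon))D_\varepsilon\big)^{1/2}+O(\varepsilon^{3/2}).
\]
Thus $D_\varepsilon\geq\kappa_k\varepsilon^2\|b\|^2-o(\varepsilon^2)$, and \eqref{eq:thin} follows.
\end{proof}

\subsection{Optimality of the constants}

\begin{proof}[End of the proof of Theorem \ref{thm:main}]
The inequalities \eqref{eq:main} were proved in Sections \ref{sec:3} and \ref{sec:4}. Fix $1\leq k\leq n\leq m$ with $k<m$, and apply Theorem \ref{thm:thin} with all $b_j>0$. For fixed $\varepsilon$ the gap is positive, so by \eqref{eq:lipschitz} the ratio $\mathcal E/G$ is continuous in $\beta$ at $(a,0)$. We can therefore perturb $\beta$ so that it has exactly $n$ positive coordinates. This shows that $\kappa_k$ is a limit of ratios $\mathcal E/G$ of non-degenerate Gaussian measures on $\R^m$ and $\R^n$.

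The choice $k=1$ proves that $\kappa$ cannot be decreased. When $m=n$, choose $k=m-1$. Integration by parts with the field $w/(1+\|w\|^2)$ on $\R^k$ gives
\[
1-\kappa_k=k\kappa_k-2\,\E\left[\frac{\|w\|^2}{(1+\|w\|^2)^2}\right]\geq k\kappa_k-\frac12,
\]
so that $\kappa_{m-1}\leq\frac{3}{2m}$.
\end{proof}

\subsection{Bound on the ratio}

The bounds \eqref{eq:old} imply $GW_2\leq\sqrt2\,LGW_2$. We can now give the best constant in this inequality.

\begin{coro}\label{coro:ratio}
Over all pairs of Gaussian measures with $LGW_2(\mu,\nu)>0$, in all dimensions,
\[
\sup\frac{GW_2(\mu,\nu)}{LGW_2(\mu,\nu)}=\sqrt{1+\kappa}=1.2867\ldots
\]
\end{coro}

\begin{proof}
We have $G\leq4\|\alpha-\beta\|^2\leq LGW_2^2$, so \eqref{eq:main} gives $GW_2^2\leq(1+\kappa)LGW_2^2$.

Conversely, take the spectra $\alpha=(1,\varepsilon,0,\dots,0)$ and $\beta=(1,\varepsilon/p,\dots,\varepsilon/p)$ in $\Gamma_{p+1}$. The traces are equal, and $\beta$ is at distance $\varepsilon/\sqrt p$ from $(1,0,\dots,0)$. As $p\to\infty$, $LGW_2^2$ tends to $4\varepsilon^2+4(\sqrt{1+\varepsilon^2}-1)^2$. Appending zeros to both spectra does not change the excess, and \eqref{eq:lipschitz} is dimension-free. Hence $\mathcal E(\alpha,\beta)$ tends to $\mathcal E((1,\varepsilon),(1,0))$, which is $4\kappa\varepsilon^2+o(\varepsilon^2)$ by Theorem \ref{thm:thin}. It remains to let $\varepsilon$ tend to $0$.
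\end{proof}

\section{Comparison with empirical solutions}\label{sec:6}

Huang, Sun and Yang \cite[Table 1]{HSY} used a neural network to approximate the optimal map between $\N(0,\diag(\sigma,1))$ and $\N(0,1)$, and reported its gain over the best affine map. For this pair, $G=8(\sqrt{\sigma^2+1}-\sigma)$. The table compares their values with the gain $(1-\kappa)G$ guaranteed by Theorem \ref{thm:main}.
\begin{center}
\begin{tabular}{ccccc}
$\sigma$ & $G$ & guaranteed gain & gain reported in \cite{HSY} & reported gain$/G$\\
\hline
2 & 1.8885 & 0.650 & 0.8925 & 0.473\\
4 & 0.9848 & 0.339 & 0.3939 & 0.400\\
8 & 0.4981 & 0.171 & 0.1787 & 0.359
\end{tabular}
\end{center}
By \eqref{eq:normalized} and Theorem \ref{thm:thin}, the exact gain divided by $G$ tends to $1-\kappa=0.3443\ldots$ as $\sigma\to\infty$. The last column is consistent with this limit. These numerical values play no role in the proofs.

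\section{Conclusion}

Whenever the two bounds of \cite{SDD} differ, the squared Gromov-Wasserstein distance between Gaussian measures lies at a relative position between $\frac1{144m}$ and $\kappa$ in the interval that they define. The right end point is optimal in every dimension $m\geq2$, and it is approached by almost one-dimensional measures. The left end point has the optimal order in $m$, but we have not determined its best constant. The exact value of $GW_2$ for a general pair of covariances remains open.

\section{Appendix: proofs of the lemmas}

\subsection{Proof of Lemma \ref{lem:regression}}\label{sec:app1}

\begin{proof}
Since $\E[xe^T]=M-M=0$, the vectors $Y^0$ and $e$ are uncorrelated. The covariance matrix of $Y^0$ is $M^TM$, and
\[
\E[YY^T]=M^TM+\E[ee^T].
\]
This gives the formulas for $\E[(Y_j^0)^2]$, $\E[Y_j^2]$ and $\E\|e\|^2$. The Courant-Fischer theorem gives $\beta_j^0\leq\beta_j$. We now use von Neumann's inequality twice. Applied to $\diag(\alpha_1,\dots,\alpha_r)$ and to the covariance matrix of $Y$ written in the chosen basis, it gives
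\[
\sum_{j\leq r}\alpha_j\left(\beta_j^0+\E[e_j^2]\right)\leq\langle\alpha,\beta\rangle.
\]
Applied to $\diag(\alpha)$ and $MM^T$, it gives $\tr(\diag(\alpha)MM^T)\leq\sum_{j\leq r}\alpha_j\beta_j^0$. Adding the two inequalities proves \eqref{eq:regression}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:flow}}\label{sec:app2}

We use the superposition principle in the following form.

\begin{lemma}[{\textbf{Ambrosio, Gigli and Savar\'e} \cite[Theorem 8.2.1]{AGS}}]\label{lem:AGS}
Let $(\rho_t)_{t\in[0,1]}$ be a narrowly continuous curve of probability measures on $\R^m$. Suppose that $\partial_t\rho_t+\mathrm{div}(v_t\rho_t)=0$ in the sense of distributions, for a Borel vector field with $\int_0^1\int\|v_t\|^2d\rho_t\,dt<\infty$. Then there is a random absolutely continuous path $(x(t))_{t\in[0,1]}$ such that $x(t)\sim\rho_t$ for all $t$ and, almost surely, $x'(t)=v_t(x(t))$ for almost every $t$.
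\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:flow}]
If $\varphi$ is the density of $\N(0,I_m)$, then $\mathrm{div}(\varphi v_t)=-\varphi\,\delta v_t=0$. Lemma \ref{lem:AGS} thus applies to the constant curve $\rho_t=\N(0,I_m)$. We estimate the cost of the standard pair $(x(0),x(1))$. By the chain rule,
\[
Q_\beta(x(1))-Q_\alpha(x(0))=\int_0^1\Big(Q_h(x(t))+2\sum_i\alpha_i(t)x_i(t)v_{t,i}(x(t))\Big)dt.
\]
By Jensen's inequality, the first term of \eqref{eq:D} is at most the first term of \eqref{eq:flow}.

For the second term, let $r_i=\E[x_i(0)x_i(1)]$. We have $1-r_i^2\leq2(1-r_i)=\E[(x_i(1)-x_i(0))^2]$. Dropping the terms $i\neq j$ in the definition of $L_{\alpha,\beta}$, we obtain
\[
L_{\alpha,\beta}(x(0),x(1))\leq\sum_i\alpha_i\beta_i\,\E[(x_i(1)-x_i(0))^2].
\]
If $\alpha_i\beta_i>0$, then $\int_0^1\alpha_i(t)^{-2}dt=1/(\alpha_i\beta_i)$, and the Cauchy-Schwarz inequality gives
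\[
\alpha_i\beta_i\,(x_i(1)-x_i(0))^2\leq\int_0^1\alpha_i(t)^2\,v_{t,i}(x(t))^2\,dt.
\]
This inequality is trivial if $\alpha_i\beta_i=0$. Summing over $i$ and taking expectations completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:field}}\label{sec:app3}

\begin{proof}
Let $Z\sim\N(0,1)$ and $H(s)=s^2-1$.

\emph{Step 1: two functions of one variable.} We use
\[
f_0(s)=s\qquad\text{and}\qquad f_*(s)=\frac{s}{(1-\kappa)(1+s^2)}.
\]
Both satisfy $\E[Zf(Z)]=1$, and $\delta f_0=H$. For either function, put
\[
A(f)=\E[(1+Z^2)f(Z)^2],\qquad B(f)=\E[(\delta f(Z))^2]=\E[f(Z)^2]+\E[f'(Z)^2].
\]
Two integrations by parts give
\begin{equation}\label{eq:cross}
\E[Zf(Z)\,\delta f(Z)]=\E\left[f(Z)^2+\tfrac12Z(f^2)'(Z)\right]=\tfrac12A(f).
\end{equation}
We have $A(f_0)=4$, $B(f_0)=2$ and $A(f_*)=1/(1-\kappa)$.

To compute $B(f_*)$, let $J_p=\E[(1+Z^2)^{-p}]$. Integration by parts in $\E[Z\cdot Z(1+Z^2)^{-p}]$ gives $2pJ_{p+1}=J_{p-1}+(2p-2)J_p$. From $J_0=1$ and $J_1=\kappa$ we get $J_2=\frac12$, $J_3=\frac{1+\kappa}4$ and $J_4=\frac{3+2\kappa}{12}$. The derivative of $s/(1+s^2)$ is $2(1+s^2)^{-2}-(1+s^2)^{-1}$, so
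\[
(1-\kappa)^2B(f_*)=(J_1-J_2)+(4J_4-4J_3+J_2)=\frac{2\kappa}3.
\]
Since $0.6556<\kappa<0.6557$,
\begin{equation}\label{eq:numbers}
A_*:=A(f_*)\in(2.9,\,2.91),\qquad b_*:=\tfrac12B(f_*)-1\in(0.84,\,0.85).
\end{equation}
Let $\psi=\delta f_*-H$. The variable $\psi(Z)$ is centered, and $\E[H(Z)\psi(Z)]=2\E[Z(f_*-f_0)(Z)]=0$. Consequently $\E[\psi(Z)^2]=B(f_*)-2=2b_*$.

\emph{Step 2: the vector field.} Let $c_{ij}=\gamma_i\zeta_j-\gamma_j\zeta_i$. Since $\gamma$ and $\zeta$ are orthonormal,
\begin{equation}\label{eq:c}
\sum_{i<j}c_{ij}^2=1,\qquad\sum_i\gamma_ic_{ij}=\zeta_j,\qquad\sum_jc_{1j}^2=\gamma_1^2+\zeta_1^2.
\end{equation}
Let $S=\emptyset$ if $\gamma_1\leq2/3$, and $S=\{j:\gamma_j\leq\gamma_1/2\}$ otherwise. For $i\neq j$, put $f_{ij}=f_*$ if $i=1$ and $j\in S$, and $f_{ij}=f_0$ in all other cases. In particular $f_{ji}=f_0$ whenever $i<j$. Define
\begin{equation}\label{eq:field}
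u_i(x)=\sum_{j\neq i}c_{ij}\,f_{ij}(x_i)\,\delta f_{ji}(x_j).
\end{equation}
Then $\delta u=\sum_{i\neq j}c_{ij}\,\delta f_{ij}(x_i)\,\delta f_{ji}(x_j)=0$, because $c$ is antisymmetric. The smoothness, growth and measurability properties are clear from the formula.

\emph{Step 3: computation of $\Lambda$.} Write $x_if_{ij}(x_i)=1+(x_if_{ij}(x_i)-1)$ and use \eqref{eq:c}. With $\sigma=\sum_{i\in S}\gamma_ic_{i1}$, this gives
\begin{equation}\label{eq:N}
N=Q_\zeta(x)+\sigma\psi(x_1)+\sum_{i<j}c_{ij}H(x_j)\Big(\gamma_i\big(x_if_{ij}(x_i)-1\big)-\gamma_j\,\delta f_{ij}(x_i)\Big).
\end{equation}
Each term of the last sum is the product of a centered function of $x_i$ and a centered function of $x_j$. These terms are therefore orthogonal to each other and to all functions of a single coordinate. Moreover $\psi(x_1)$ is orthogonal to every $Q_h(x)$. This proves $\E[NQ_h(x)]=2\langle h,\zeta\rangle$. Using \eqref{eq:cross}, it also gives
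\[
\tfrac12\E[N^2]=1+b_*\sigma^2+\sum_{i<j}c_{ij}^2\Big(\gamma_i^2\big(\E[Z^2f_{ij}(Z)^2]-1\big)-A(f_{ij})\gamma_i\gamma_j+B(f_{ij})\gamma_j^2\Big).
\]
The terms of \eqref{eq:field} are orthogonal as well, so
\[
\tfrac12\sum_i\gamma_i^2\E[u_i(x)^2]=\sum_{i<j}c_{ij}^2\Big(\gamma_i^2\,\E[f_{ij}(Z)^2]+\tfrac12B(f_{ij})\gamma_j^2\Big).
\]
Adding these two identities, we obtain
\begin{equation}\label{eq:Lambda}
\Lambda=1+b_*\sigma^2+\sum_{i<j}c_{ij}^2R_{ij},\qquad R_{ij}=(A(f_{ij})-1)\gamma_i^2-A(f_{ij})\gamma_i\gamma_j+\tfrac32B(f_{ij})\gamma_j^2.
\end{equation}
By the Cauchy-Schwarz inequality and \eqref{eq:c}, $\sigma^2\leq\sum_{i\in S}\gamma_i^2$.

\emph{Step 4: estimation of $\Lambda$.} We must show that $\Lambda\leq A_*(1+\gamma_1)/2$. If $i<j$ and $f_{ij}=f_0$, then
\begin{equation}\label{eq:R0}
R_{ij}=3\gamma_i^2-4\gamma_i\gamma_j+3\gamma_j^2\leq3\gamma_i^2.
\end{equation}
When $\gamma_1\leq2/3$, the set $S$ is empty, and
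\[
\Lambda\leq1+3\gamma_1^2\leq1+2\gamma_1\leq1.45\,(1+\gamma_1)\leq\tfrac12A_*(1+\gamma_1).
\]

Suppose now that $\gamma_1>2/3$. There are three kinds of pairs.
\begin{itemize}
\item If $j\in S$, then $\frac32B(f_*)\gamma_j\leq\frac32(1+b_*)\gamma_1\leq A_*\gamma_1$ by \eqref{eq:numbers}. Hence $R_{1j}\leq(A_*-1)\gamma_1^2\leq2\gamma_1^2$.
\item If $j>1$ and $j\notin S$, then $R_{1j}\leq2\gamma_1^2$. Indeed, the expression in \eqref{eq:R0} is convex in $\gamma_j\in[\gamma_1/2,\gamma_1]$, with values $\frac74\gamma_1^2$ and $2\gamma_1^2$ at the end points.
\item If $1<i<j$, then $R_{ij}\leq3\gamma_2^2$ by \eqref{eq:R0}.
\end{itemize}
We claim that
\begin{equation}\label{eq:claim}
\Lambda\leq1+b_*(1-\gamma_1^2)+(A_*-1)\gamma_1^2.
\end{equation}
If $\gamma_2\leq\gamma_1/2$, every $R_{ij}$ is at most $(A_*-1)\gamma_1^2$ and $\sigma^2\leq1-\gamma_1^2$, so \eqref{eq:claim} holds. If $\gamma_2>\gamma_1/2$, then $2\notin S$ and $\sigma^2\leq1-\gamma_1^2-\gamma_2^2$. By \eqref{eq:c}, the weights $c_{ij}^2$, $i<j$, add up to $1$, and those with $i=1$ add up to at least $\gamma_1^2>1/3$. Therefore
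\[
\sum_{i<j}c_{ij}^2R_{ij}\leq\max\left\{2\gamma_1^2,\ \tfrac23\gamma_1^2+2\gamma_2^2\right\}\leq1.9\,\gamma_1^2+0.8\,\gamma_2^2\leq(A_*-1)\gamma_1^2+b_*\gamma_2^2,
\]
where the middle inequality uses $\gamma_1^2/4\leq\gamma_2^2\leq\gamma_1^2$. Substituting in \eqref{eq:Lambda} gives \eqref{eq:claim} in this case too.

Finally, $A_*-1-b_*>1$ and $1+\gamma_1>5/3>A_*/2$. Hence \eqref{eq:claim} implies
\[
\Lambda\leq A_*-(A_*-1-b_*)(1-\gamma_1^2)\leq A_*-\tfrac12A_*(1-\gamma_1)=\tfrac12A_*(1+\gamma_1).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:arc}}\label{sec:app4}

\begin{proof}
Along a great circle we have $\gamma_1(\tau)=\rho\cos(\tau-2s_0)$, for some $\rho\in[0,1]$ and $s_0\in\R$. The plane curve
\[
\xi(s)=\left(\sqrt{1+\rho}\,\cos(s-s_0),\ \sqrt{1-\rho}\,\sin(s-s_0)\right)
\]
satisfies $\|\xi(s)\|^2=1+\gamma_1(2s)$ and $\xi''=-\xi$. With $\phi=\theta/2$, we thus have $\xi(s)\sin\phi=\xi(0)\sin(\phi-s)+\xi(\phi)\sin s$. For $s\in[0,\phi]$, the triangle inequality gives
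\[
\|\xi(s)\|\leq q(s):=\frac{\sqrt{1+\alpha_1}\,\sin(\phi-s)+\sqrt{1+\beta_1}\,\sin s}{\sin\phi}.
\]
Since $q''=-q$, the function $q(s)\cos s-q'(s)\sin s$ is constant, equal to $q(0)$. So $\sin s/q(s)$ has derivative $q(0)/q(s)^2$, and
\[
\int_0^\theta\frac{d\tau}{1+\gamma_1(\tau)}\geq2\int_0^\phi\frac{ds}{q(s)^2}=\frac{2\sin\phi}{\sqrt{(1+\alpha_1)(1+\beta_1)}}.
\]
We have $(1-\alpha_1)(1-\beta_1)\geq0$. Also $\alpha_1\beta_1\leq\langle\alpha,\beta\rangle=\cos\theta$, because all coordinates are non-negative. Hence
\[
(1+\alpha_1)(1+\beta_1)\leq2(1+\alpha_1\beta_1)\leq2(1+\cos\theta)=4\cos^2\phi,
\]
and the integral is at least $\tan\phi$.
\end{proof}

\end{document}
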